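# Characterizing Zero Knowledge via Precision and Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision and recall separate two ways in which a generative model can fail, but they do not say which failure is harmful. We answer this question for a task in which it has an exact form: simulating an interactive proof. Suppose that a constant-round proof has soundness error $s$, and that an efficient generator has precision $\alpha$ at recall $\beta$ with respect to its accepting transcripts. We prove that, for all constants $\alpha>0$ and $\beta>s$, the underlying problem has a statistical zero-knowledge (SZK) proof. For $\beta<s$, every problem satisfies the hypothesis. Thus recall has a sharp threshold and precision has none.

The theorem is unconditional and allows private coins. It shows that constant-round proofs characterize SZK whenever their completeness, soundness and simulation errors are positive constants with sum below one. A variant collapses the first $O(\log n)$ levels of the knowledge complexity hierarchy for constant-round proofs. Finally, relative to an oracle, the theorem fails once the number of rounds, $1/\alpha$ or $1/(\beta-s)$ is unbounded, however slowly it grows.

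## 1 Introduction

An implicit generative model supplies samples but no likelihoods. Sajjadi et al. [21] assess such a model $Q$ through the components that it shares with a reference distribution $P$. The model has *precision $\alpha$ at recall $\beta$* if some distribution $\mu$ satisfies

$$Q\ge\alpha\mu\quad\text{and}\quad P\ge\beta\mu. \tag{1}$$

Invented modes lower the precision, and dropped modes lower the recall. This raises a natural question: how much of each does a model need in order to be as useful as a perfect one?

The answer depends on the task. One of the oldest formal tasks for an implicit model comes from zero knowledge [14]. A *simulator* is an efficient generator that imitates the conversation between a verifier and an unbounded prover. The class SZK consists of the problems with a sound protocol and a simulator of essentially perfect precision and recall.

Two well-studied relaxations of SZK turn out to be slices of (1). A simulation error in total variation gives the diagonal $\alpha=\beta$. Leaking $k$ bits in the sense of Goldreich and Petrank [10] gives precision $2^{-k}$ at full recall. Whether leaking a few bits adds power is a question that goes back to 1991. We consider both coordinates together. For a bounded number of rounds, a generator that produces nonsense 99% of the time is as good as a perfect one, provided that its recall exceeds the soundness error.

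**Our contributions:** **(1)** We locate the exact threshold in precision and recall at which constant-round proofs become equivalent to zero-knowledge proofs. **(2)** We show that entropies of samplable distributions determine the joint law of the log-likelihoods along a tree of conditional samples, up to small noise. **(3)** We deduce an error reduction theorem for statistical zero knowledge and a collapse of logarithmic knowledge complexity, both for constant rounds. **(4)** We prove that each boundedness assumption is necessary relative to an oracle.

## 2 Background and Related Work

Work following [21] has extended precision and recall to general measures [22] and other divergences [6], and has studied their estimation from samples [24]. Our question concerns what given values of precision and recall imply computationally.

Sahai and Vadhan [20] showed that deciding whether two samplable distributions are close or far is complete for SZK. Goldreich and Vadhan [12] showed the same for *Entropy Difference*: given sampling circuits $X,Y$ whose entropies differ by at least one bit, decide which entropy is larger. Their reduction builds $X$ and $Y$ from the simulator and verifier as black boxes, so it also applies to circuits with oracle gates. Honest and dishonest verifiers define the same class [11]. See [3] for background on relativized SZK.

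For logarithmic knowledge complexity and negligible error, the known upper bounds are $\mathsf{BPP}^{\mathsf{NP}}$ [9] and $\mathsf{AM}\cap\mathsf{coAM}$ [18]. A collapse to SZK is known for the more restrictive *hint* version, in which the leaked bits depend only on the input [20].

Simulation error can be removed if it can be made smaller than any prescribed inverse polynomial [20]. Fallahpour et al. [7] ask whether larger errors can be removed, and show that they can for non-interactive proofs. Chakraborty et al. [4] and Chatterjee et al. [5] derive one-way functions from high-error protocols for NP under a worst-case hardness assumption. They allow computational simulation, and treat non-interactive and public-coin protocols.

Several of our ingredients have precedents. Berman et al. [2] extract the triangular discrimination of two distributions from entropies of their mixtures. Hu and Liu [16] approximate total variation by entropies. They thereby place its gap problem, and proofs with a one-bit prover, in SZK for every constant gap. Lemma 2 is a multivariate version of this idea. Our sampling of a game tree follows [17] and is related to the recursive provers of [4, 5]. The likelihood ratio used for Theorem 1(ii) comes from [8, 1, 18]. The new step is Theorem 2, which makes conditional sampling over several rounds accessible to entropies.

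## 3 Precision and Recall for Interactive Proofs

A verifier runs in time polynomial in the input length $n$ and uses $R$ coins, which may be private. Messages follow a fixed schedule. We append the coin string as a last verifier message and write a transcript as $\tau=(m_1,\dots,m_d)$. Let $A$ be the set of transcripts that are consistent with their coin string and make the verifier accept. A prover strategy $\pi$ produces $\tau\in A$ with probability

$$P_\pi(\tau)=2^{-R}\prod_{j\text{ prover}}\pi(m_j\mid m_{<j}).$$

For $A'\subseteq A$, put $\operatorname{val}(A')=\max_\pi P_\pi(A')$.

### 3.1 Derivation

Suppose that $Q\ge\alpha\mu$ and $P_\pi\ge\beta\mu$ for a distribution $\mu$ on $A$. Then every $A'\subseteq A$ satisfies

$$\operatorname{val}(A')\ \ge\ \beta\mu(A')\ \ge\ \beta\Big(1-\frac{Q(A\setminus A')}{\alpha}\Big). \tag{2}$$

The two coordinates play different roles here. Recall is a winning probability that survives when we delete transcripts that the model rarely generates. Precision only determines how rare those transcripts must be. This suggests that recall should be compared with the soundness error, and that precision should affect only the cost of the comparison.

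### 3.2 Formal definition

**Definition 1.** An *$(\alpha,\beta,s)$-protocol* for a promise problem consists of a verifier and a polynomial-time generator $Q$ of transcripts such that, on all sufficiently long inputs:

- on no-instances, $\operatorname{val}(A)\le s$;
- on yes-instances, some strategy $\pi$ and some distribution $\mu$ on $A$ satisfy $Q\ge\alpha\mu$ and $P_\pi\ge\beta\mu$.

The second condition is (1), where the reference distribution replaces rejected transcripts by a symbol that $Q$ never outputs.

**Theorem 1.** *A promise problem that has an $(\alpha,\beta,s)$-protocol with a constant number of messages belongs to SZK in each of the following cases:*

*(i) $\alpha,\beta,s$ are constants with $\alpha>0$ and $\beta>s$;*

*(ii) $\alpha,\beta\ge1/\mathrm{poly}(n)$ are computable in polynomial time, and $s\le\alpha\beta/2$.*

The proof is in Section A.1. Conversely, every problem in SZK has a two-message protocol with exponentially small errors [20]. Hence, for all constants $0<\alpha<1$ and $0<s<\beta<1$, constant-round $(\alpha,\beta,s)$-protocols define exactly SZK.

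If $\beta<s$, then every problem has such a protocol, even with $\alpha=1$. The verifier ignores the input and accepts with a dyadic probability between $\beta$ and $s$. The threshold in (i) is therefore sharp.

### 3.3 Algorithm

Let $H$ denote entropy in nats.

**Definition 2.** A real function $f$ is *entropic* if a deterministic polynomial-time algorithm, given an argument of $f$ and $1^T$, outputs sampling circuits $X_j$ and rationals $c_j$ of polynomial magnitude such that

$$\Big|f-c_0-\sum_{j\ge1}c_jH(X_j)\Big|\le 1/T .$$

For a prefix $v=(m_1,\dots,m_j)$, let $q(v)$ be its probability under $Q$, and put $\ell(v)=-\ln q(v)$. Fix integers $N\ge1$ and $k\ge N+1$.

A *probe* labels the complete $N$-ary tree of depth $d$ with prefixes. The root receives the empty prefix. Every other node $i$ receives a prefix $v_i$ that extends its parent's prefix by one message, drawn independently from the conditional law under $Q$. The probe reports

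$$x_i=\ell(v_i)+\xi_i\ \text{ at non-root nodes},\qquad b_i=\mathbf 1[v_i\in A]\ \text{ at leaves}.$$

The noise variables $\xi_i$ are independent, with density

$$\kappa(\xi)=C_k\,\frac{e^{k\xi}}{(1+e^\xi)^{2k}}.$$

They concentrate at zero as $k\to\infty$, and $\mathbb E e^{\pm\xi_i}=k/(k-1)$.

Running a probe would require both conditional sampling and likelihood evaluation, and an implicit model offers neither. Its statistics can nevertheless be obtained from entropies.

**Theorem 2.** *For fixed $d,N,k$, the joint density $p(x,b)$ of the report is an entropic function of $(x,b)$ and the circuits for $Q$ and $A$, for $x$ of polynomial magnitude.*

The proof, in Section A.2, hashes each prefix to slightly more bits than its last message contributes in information. Prefixes of the prescribed probabilities then occupy an inverse-polynomial fraction of a common space. On that space, multiplying densities has the effect of sampling conditionally on a shared prefix. The required products are extracted by differentiating the entropy of a mixture.

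### 3.4 Connection to total variation distance

Consider a protocol with completeness error $\varepsilon_c$, soundness error $\varepsilon_s$, and an honest-verifier simulator within total variation distance $\varepsilon_z$ of the real transcript. The measure $\min(Q,P_\pi)$ gives $A$ mass at least $1-\varepsilon_c-\varepsilon_z$. We may therefore take $\alpha=\beta=1-\varepsilon_c-\varepsilon_z$.

**Corollary 1.** *A problem with such a constant-round protocol belongs to SZK if the errors are constants with $\varepsilon_c+\varepsilon_s+\varepsilon_z<1$. The same holds if $\varepsilon_c,\varepsilon_s$ are negligible and $\varepsilon_z\le1-1/\mathrm{poly}(n)$.*

## 4 Application to Knowledge Complexity

### 4.1 Bounded interaction

A protocol has statistical knowledge complexity $k$, in the fraction sense of [10], if a simulator is negligibly close to the real transcript when restricted to some set containing at least a $2^{-k}$ fraction of its coin strings. This set need not be recognizable. If the completeness is $c$, we obtain recall $\beta=c-o(1)$ and precision $2^{-k}\beta$.

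**Corollary 2.** *A problem with a constant-round proof belongs to SZK if the proof has either*

- *statistical knowledge complexity $O(\log n)$ and negligible errors, or*
- *statistical knowledge complexity $O(1)$, with constant completeness and soundness parameters $c>s$.*

The second case includes all proofs with a laconic prover [13] who sends $O(1)$ bits, since a simulator can guess these bits.

### 4.2 Unbounded parameters

The proof of Theorem 1 uses the generator and verifier as black boxes. No proof of this kind can relax any of the three boundedness assumptions in case (i).

**Theorem 3.** *Let $g(n)\to\infty$ arbitrarily slowly. For each row below, there is an oracle relative to which some language outside SZK has a public-coin protocol with recall $1-2^{-n/2}$ and the stated parameters. The appended coin string is not counted as a message.*

| | Messages | Precision | Soundness error |
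|---|---|---|---|
| (i) | at most $g(n)$ | $1-o(1)$ | $2^{-n}$ |
| (ii) | 5 | $1/g(n)$ | $o(1)$ |
| (iii) | 5 | $1-o(1)$ | $1-1/g(n)$ |

The proof, in Section A.3, uses a random cascade in the style of Ruelle [19]. Each stage of the cascade either covers all challenges or collapses onto one. The weights are spread over so many scales that a joint effect of $k$ stages changes entropies by only $n^{-\Omega(k)}$, up to a factor polynomial in the circuit size.

## 5 Conclusion

For constant-round simulation, recall must exceed the soundness error, while any constant precision suffices. With unboundedly many rounds, even a vanishing loss of precision can add power relative to an oracle. Our reduction has a large exponent, and it produces a new protocol without repairing the given generator. We leave open whether all higher levels of knowledge complexity can be separated when the number of rounds is unbounded.

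## A Proofs

We begin with two auxiliary results. We allow sampling circuits to use efficiently computable biased coins, since rounding the biases to polynomially many bits changes entropies by exponentially small amounts. Sums of polynomially many values of an entropic function, with efficiently computable coefficients of polynomial magnitude, are again entropic.

**Lemma 1.** *If an entropic function is at least $1/\mathrm{poly}(n)$ on yes-instances and at most $-1/\mathrm{poly}(n)$ on no-instances, then the problem belongs to SZK.*

*Proof.* Choose a representation whose error is at most half the margin, and multiply it by a large polynomial. Round the coefficients of the entropies to integers, and the constant term to a multiple of $\ln2$. The rounding error is at most $1+\sum_jH(X_j)$, whatever the multiplier. Entropy adds over independent copies, so the result has the form $H(X)-H(Y)$. This is a reduction to Entropy Difference. ∎

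**Lemma 2.** *Fix $m,k$ and integers $0\le e_i\le2k-1$. Let $U$ be uniform on a Boolean cube $\Omega$, let $X_1,\dots,X_m$ be circuits sampling from $\Omega\cup\{\bot\}$, and put $w_i=X_i/U$ on $\Omega$. Then*

$$\mathbb E_U\prod_{i=1}^m\frac{w_i^{e_i}}{(1+w_i)^{2k}}$$

*is entropic.*

*Proof.* Put $K=2km$. By the Dirichlet integral (Feynman parametrization), the expectation is a constant times

$$\int_{t_i\ge0,\ \sum t_i=1}F(t)\prod_it_i^{2k-1}\,dt,\qquad F(t)=\mathbb E_U\frac{\prod_iw_i^{e_i}}{(1+\sum_it_iw_i)^K}.$$

Since $F(t)\le\prod_it_i^{-e_i}$, the integrand is at most one. Restricting to $\min_it_i\ge\delta$ therefore costs $O(\delta)$.

Write $X_0=U$, introduce a further variable $t_0$, and put $|t|=\sum_{i=0}^mt_i$ and $Y_t=\sum_{i=0}^mt_iX_i$. Define

$$J(t)=\sum_\omega Y_t(\omega)\ln Y_t(\omega)=|t|\big(\ln|t|-H(Y_t/|t|)\big).$$

With $e_0=K+1-\sum_{i\ge1}e_i\ge1$, differentiation gives

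$$\partial_0^{e_0}\cdots\partial_m^{e_m}J\,\big|_{t_0=1}=(-1)^{K+1}(K-1)!\,F .$$

The symbol $\bot$ contributes nothing because $U(\bot)=0$. When all $t_i\ge\delta$, the derivatives of $J$ of any fixed order $j\ge2$ are $O(\delta^{1-j})$. Forward differences and a Riemann sum thus approximate the integral within $O(\delta)$. They use $\mathrm{poly}(1/\delta)$ values of $J$, with coefficients of magnitude $\mathrm{poly}(1/\delta)$. Each mixture $Y_t/|t|$ is samplable. ∎

### A.1 Proof of Theorem 1

We use Theorem 2, which is proved independently below. The density $p$ is bounded and $O(1)$-Lipschitz in $x$, and $x$ has constant dimension. By Riemann sums, its integral over a box of polynomial size is entropic. This remains true after multiplying $p$ by a bounded, $O(1)$-Lipschitz, efficiently computable function.

**Case (i).** Choose rational constants $\varepsilon\in(0,1/4)$ and $\eta\in(0,\varepsilon^2\alpha/d]$ such that

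$$e^{-4\varepsilon d}(1-3\varepsilon)^{d+1}\beta>e^{4\varepsilon d}(1+\varepsilon)^ds. \tag{3}$$

Take a large constant $N$ with $\eta N$ integral. In this case, $o(1)$ refers to $N\to\infty$ and depends only on $\varepsilon$ and $\eta$.

As in [15], $\operatorname{val}(A)$ is the root value of a recursion on prefixes. Start with $W(\tau)=2^{-R}\mathbf 1[\tau\in A]$. Take the maximum over extensions when the prover moves, and the sum when the verifier moves. The same recursion computes $\operatorname{val}(A')$ for any $A'\subseteq A$.

We define an estimate $\widehat W$ on a probe, at first without noise. At a leaf $i$, put $\widehat W(i)=2^{-R}b_i$. At an internal node with prefix $v$, assign to each child $j$ the number

$$Y_j=\begin{cases}\widehat W(j)&\text{if the prover moves},\\ \widehat W(j)/q(v_j\mid v)&\text{if the verifier moves}.\end{cases}$$

Discard the $\eta N$ largest of these numbers. For a prover move, return the maximum of the rest. For a verifier move, return their sum divided by $N$.

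*Upper bound.* We claim that a node of height $h$, conditionally on having prefix $v$, satisfies $\widehat W\le(1+\varepsilon)^hW(v)$ with probability at least $1-\eta/4$.

This is clear at leaves. By induction and independence, with probability $1-o(1)$ at most $\eta N/2$ children violate their bound. This settles a prover move.

For a verifier move, the variables $Z_j=W(v_j)/q(v_j\mid v)$ are independent and nonnegative, with mean at most $W(v)$. Put $K=4W(v)/\eta$. By the Markov and Chebyshev inequalities, with probability $1-o(1)$ at most $\eta N/2$ of them exceed $K$, and

$$\frac1N\sum_j\min(Z_j,K)\le(1+\varepsilon)W(v).$$

Discarding the $\eta N$ largest $Y_j$ leaves a sum no greater than discarding the two exceptional sets. This proves the claim.

*Lower bound.* Define pruned values $W^-$ on prefixes of positive probability, starting with $W^-=W$ at full transcripts. At a prefix $v$, draw $v'\sim q(\cdot\mid v)$. Let $Z=W^-(v')$ for a prover move and $Z=W^-(v')/q(v'\mid v)$ for a verifier move. Choose a quantile $K$ with

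$$\Pr[Z>K]\le\eta/\varepsilon\le\Pr[Z\ge K].$$

Delete the extensions with $Z>K$. Let $W^-(v)$ be the maximum, respectively the sum, of $W^-$ over the remaining extensions.

The deleted transcripts have $Q$-mass at most $d\eta/\varepsilon\le\varepsilon\alpha$. On a yes-instance, (2) therefore gives $W^-(\text{root})\ge(1-\varepsilon)\beta$.

We claim that a node of height $h$, conditionally on having prefix $v$, satisfies $\widehat W\ge(1-3\varepsilon)^hW^-(v)$ with probability at least $1-\eta/4$. Call a child *good* if it satisfies its own bound.

For a prover move, $W^-(v)\le K$. Each child is good and has $Z_j\ge K$ with probability at least $(1-\eta/4)\eta/\varepsilon>2\eta$. With probability $1-o(1)$ there are more than $\eta N$ such children, which suffices.

For a verifier move, let $z=\mathbb E\min(Z,K)$. Then $z\ge W^-(v)$ and $z\ge K\eta/\varepsilon$. The independent variables

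$$Z'_j=\min(Z_j,K)\,\mathbf 1[j\text{ is good}]$$

lie in $[0,K]$, have mean at least $(1-\varepsilon)z$, and satisfy $Y_j\ge(1-3\varepsilon)^{h-1}Z_j'$. Their average is at least $(1-2\varepsilon)z$ with probability $1-o(1)$. Discarding $\eta N$ terms lowers it by at most $\eta K\le\varepsilon z$. The trimmed sum is monotone in each term, so the claim follows.

*Adding noise.* Choose $k\ge N+1$ so large that all $|\xi_i|\le\varepsilon$ with probability at least $0.9$. Round the reported values to a grid of mesh $\varepsilon$, and use them in place of $\ell$ to compute $\widehat W$. On this event, each conditional probability changes by a factor of at most $e^{4\varepsilon}$. By monotonicity and homogeneity, the root estimate changes by a factor of at most $e^{4\varepsilon d}$.

Let $L$ be the number of coins of $Q$. Accept a report if all $x_i\in[-1,L+1]$ and the estimate exceeds a fixed number strictly between the two sides of (3). The acceptance probability is at least $2/3$ on yes-instances and at most $1/3$ on no-instances. It is a sum of integrals of $p$ over polynomially many explicit boxes, so it is entropic. Lemma 1 applies.

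**Case (ii).** For $\tau$ in the support of $Q$, put

$$e^{D(\tau)}=2^R\prod_{j\text{ verifier}}q(m_j\mid m_{<j}).$$

On a no-instance, consider the prover that follows the conditional laws of $Q$. Soundness gives

$$\mathbb E_Q[\mathbf 1_Ae^{-D}]=\sum_{\tau\in A\cap\operatorname{supp}Q}2^{-R}\prod_{j\text{ prover}}q(m_j\mid m_{<j})\le s .$$

On a yes-instance,

$$\beta\,\mathbb E_\mu e^D\le\sum_{\tau\in\operatorname{supp}Q}\ \prod_{j\text{ prover}}\pi(m_j\mid m_{<j})\prod_{j\text{ verifier}}q(m_j\mid m_{<j})\le1 .$$

Take a probe with $N=1$. Substituting its report for $\ell$ yields $\widetilde D=D+\xi$, where $\xi$ is a signed sum of at most $d$ distinct noise variables. Choose $k$ so that $\mathbb Ee^{\pm\xi}\le1.1$, and let

$$\Theta=\mathbb E\big[\mathbf 1_A\min\{1,e^{-\widetilde D}/\beta\}\big].$$

The noise has exponential tails, so the integral defining $\Theta$ can be truncated to a box of polynomial size. Hence $\Theta$ is entropic.

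On no-instances, $\Theta\le1.1s/\beta\le0.55\alpha$. On yes-instances, the inequality $\min(1,1/y)\ge1-y/4$ gives $\Theta\ge\alpha(1-1.1/4)>0.7\alpha$. Lemma 1 completes the proof. ∎

### A.2 Proof of Theorem 2

Constants $C$ depend only on $d,N,k$. Let $m$ be the number of non-root nodes. For such a node $i$, write $\bar i$ for its parent and $n_i\in\{0,N\}$ for its number of children. Set $x_{\rm root}=0$ and

$$a_i=e^{x_{\bar i}-x_i},\qquad w_i(v)=e^{x_i}q(v),\qquad g_i(w)=\frac{C_k\,w^{k+1-n_i}}{(1+w)^{2k}}.$$

We define $w_i$ at the root in the same way, and extend each $w_i$ additively to sets of prefixes. Since $q(v_i\mid v_{\bar i})=a_iw_i(v_i)/w_{\bar i}(v_{\bar i})$, we have

$$p(x,b)=\sum_{(v_i)}\prod_ia_i\,g_i(w_i(v_i)), \tag{4}$$

where the sum is over consistent labelings with leaf bits $b$.

Let $B\ge1$ be an accuracy parameter. Suppose first that some $a_i>B$. Since $\ell(v_i)\ge\ell(v_{\bar i})$, the report $x$ requires $\xi_{\bar i}-\xi_i>\ln B$, where $\xi_{\rm root}=0$. The bound $\kappa(\xi)\le C_ke^{-k|\xi|}$ gives $p(x,b)\le C/B$, so we may output zero.

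Otherwise, choose powers of two $M_i$ with $B\le a_iM_i\le4B$. Let the $h_i$ be independent random affine maps over $\mathbb F_2$, where $h_i$ maps prefixes at the depth of $i$ to a set of size $M_i$. Distinct prefixes collide under $h_i$ with probability $1/M_i\le a_i/B$.

**Step 1: hashing preserves the density.** Let $S$ be a set of prefixes at the depth of $\bar i$, and let $S^+$ be the set of their one-message extensions. If $i$ is a leaf, retain only the extensions with acceptance bit $b_i$. Put $S_z=S^+\cap h_i^{-1}(z)$. With $j$ ranging over the children of $i$, define

$$I_i(S)=a_i\sum_{v\in S^+}g_i(w_i(v))\prod_jI_j(\{v\}),$$

$$\widetilde I_i(S)=a_i\,\mathbb E_{h_i}\sum_zg_i(w_i(S_z))\prod_j\widetilde I_j(S_z).$$

The function $I_i$ is additive in $S$. By (4), $p(x,b)$ is the product of the $I_i$ over the children of the root, evaluated at the empty prefix. Let $\widetilde p$ be the corresponding product of the $\widetilde I_i$.

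Writing $w=w_{\bar i}(S)$, we prove by induction from the leaves that

$$0\le I_i(S),\widetilde I_i(S)\le Cw,\qquad |I_i(S)-\widetilde I_i(S)|\le Cw(1+w)/B. \tag{5}$$

We use the two inequalities

$$a_iw_i(S^+)\le w,\qquad g_i(u)\,u^{n_i}(1+u)\le Cu\quad(u\ge0).$$

With the induction hypothesis, they give the first part of (5). They also show that replacing every $\widetilde I_j$ by $I_j$ in the formula for $\widetilde I_i(S)$ changes it by at most $Cw/B$.

After this replacement, bucket $z$ contributes $G\big(\sum_{v\in S_z}y(v)\big)$, where

$$y(v)=\big(w_i(v),(I_j(\{v\}))_j\big),\qquad G(y)=g_i(y_0)\prod_jy_j .$$

All these vectors lie in a convex cone $\{y: y_0\ge 0,\ 0\le y_j\le Cy_0\}$. On this cone, $G(0)=0$ and the second derivatives of $G$ are bounded by $Cy_0^{k-1}(1+y_0)^{-2k}\le C$. Hence

$$|G(y+y')-G(y)-G(y')|\le Cy_0y_0'.$$

Splitting every bucket into singletons therefore costs at most $Cw_i(v)w_i(v')$ per colliding pair. After multiplication by $a_i$, the expected total cost is at most

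$$Ca_i\cdot\frac{a_i}B\cdot w_i(S^+)^2\le Cw^2/B .$$

This proves (5). At the root $w=1$, so $|\widetilde p-p(x,b)|\le C/B$.

**Step 2: the hashed density is entropic.** Let $h=(h_i)_i$ and $z=(z_i)_i$. Define $S_i(h,z)$ as the set of prefixes at the depth of $i$ whose initial segments hash to $z_j$ under $h_j$, for every non-root node $j$ on the path to $i$, including $i$. At a leaf we also require acceptance bit $b_i$. Unrolling the recursion, and using the independence of the hash functions, gives

$$\widetilde p=\Big(\prod_ia_iM_i\Big)\ \mathbb E_{(h,z)\text{ uniform}}\prod_ig_i\big(w_i(S_i(h,z))\big). \tag{6}$$

Consider the following sampler $X_i$.

1. Draw $h$ uniformly, and draw one transcript from $Q$.
2. For $j$ on the path to $i$, let $z_j$ be the hash of the corresponding prefix. Draw all other coordinates of $z$ uniformly.
3. If $i$ is a leaf and the acceptance bit is not $b_i$, output $\bot$.
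4. Otherwise output $(h,z)$ with probability $\prod_{j\text{ on the path}}(a_jM_j)^{-1}\le1$, and output $\bot$ with the remaining probability.

Its density at $(h,z)$, relative to the uniform distribution, is

$$q(S_i(h,z))\prod_{j\text{ on the path}}a_j^{-1}=w_i(S_i(h,z)).$$

The sampler has polynomial size because $x$ has polynomial magnitude. Since $0\le k+1-n_i\le2k-1$, Lemma 2 applies to the expectation in (6). The prefactor is at most $(4B)^m$. Taking $B$ to be a sufficiently large multiple of $T$ proves the theorem. ∎

### A.3 Proof of Theorem 3

Notation is local to this section. Fix integers $r,k$ and a power of two $J$. Implied constants may depend on them, and $n$ is large. Put

$$\sigma=n^{-2},\qquad\lambda_i=2^{in^4}.$$

A *word* is a tuple $(j,a_1,e_1,\dots,a_r,e_r)$ with a branch $j\in[J]$, labels $a_i\in\{0,1\}^{n^5}$ and challenges $e_i\in\{0,1\}^n$. Let $U$ be uniform on words. We write $\nu f$ for the integral of $f$ against $\nu$.

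**The cascade.** Define $\Lambda_i$ by requiring that $w\Lambda_i(dw)$ be the Gamma distribution with shape $\sigma$ and rate $\lambda_i$. Then

$$\Phi_i(z):=\int(1-e^{-wz})\,\Lambda_i(dw)=z\int_0^1(1+uz/\lambda_i)^{-\sigma}du. \tag{7}$$

Given a *type* $t\in\{0,1\}^{J\times r}$, assign budget $1/J$ to each branch. At level $i$, replace each budget $b$ by the atoms of an independent Poisson process of intensity $b\Lambda_i$. Give each atom an independent uniform label $a_i$. An atom of weight $w$ in branch $j$ passes on its weight as follows:

- if $t_{ji}=0$, every challenge $e_i$ receives budget $2^{-n}w$;
- if $t_{ji}=1$, one uniformly random challenge receives budget $w$.

After level $r$, the budgets define a random measure $\nu'$ on words. Campbell's formula gives $\mathbb Ee^{-\nu'f}=e^{-\varphi_t(f)}$ for $f\ge0$, where $\varphi_t(f)$ is computed backwards from $f$. At level $i$ of branch $j$, apply $M_{t_{ji}}$ to the vector $(z_e)_e$ indexed by challenges, and then average over the label. Here

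$$M_0(z)=\Phi_i(\operatorname{avg}_ez_e),\qquad M_1(z)=\operatorname{avg}_e\Phi_i(z_e).$$

Finally, average over the branches.

For $z\ge0$ we have $z-z^2/(2\lambda_i)\le\Phi_i(z)\le z$. Expanding $\varphi_t(uf)$ at $u=0$ thus shows that, for $0\le f\le1$,

$$\mathbb E\,\nu'f=Uf,\qquad\operatorname{Var}(\nu'f)\le r\,Uf/\lambda_1. \tag{8}$$

Call a level-$i$ atom *small* if its weight is below $2^{-n^3}/\lambda_i$. By the Gamma distribution, the small atoms at each level have expected total weight at most $2^{1-n}$. Delete them together with their descendants, and normalize to obtain a probability measure $\nu$. If nothing remains, let $\nu$ be a point mass at a uniformly random word.

By (8), $\mathbb E\|\nu-\nu'\|_1=O(2^{-n})$. By symmetry, $\mathbb E|\nu(\omega)-\nu'(\omega)|$ is constant over the words $\omega$ of each branch. Consequently,

$$\mathbb E|\nu f-\nu'f|=O(2^{-n})\,Uf\qquad(f\ge0). \tag{9}$$

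**Lemma 3.** *Let $\mathbb E_0,\mathbb E_1$ correspond to two priors on types that have the same marginals on every set of at most $k$ coordinates. For every finite family of functions $f_x$ from words to $[0,1]$,*

$$\Big|(\mathbb E_0-\mathbb E_1)\prod_x(1-\nu f_x)\Big|\le O(n^{-k/2})\sum_xUf_x .$$

*Proof.* If $Uf_x>2^{-n}$, replace the factor $1-\nu f_x$ by $1-Uf_x$. Otherwise replace it by $e^{-\nu'f_x}$. By (8) and (9), each replacement has expected absolute error $O(2^{-n})Uf_x$. All factors lie in $[0,1]$, so the errors add. It therefore suffices to show that, for every $f\ge0$,

$$|(\mathbb E_0-\mathbb E_1)e^{-\varphi_t(f)}|\le O(n^{-k/2})\,Uf. \tag{10}$$

We first compare $M_0$ and $M_1$ at complex arguments. Suppose that all $z_e$ lie in the closed sector $|\arg z|\le\pi/4$ and are not all zero. Put $\bar z=\operatorname{avg}_e z_e$ and $y_e=|z_e/\bar z|$. Then $\operatorname{avg}_ey_e\le\sqrt2$, and so $y_e\le2^{n+1}$.

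On this sector, the derivative of $\log(1+uz/\lambda_i)$ with respect to $\log z$ has modulus at most one. Writing $\psi(z)=\Phi_i(z)/z$, we deduce from (7) that, for $z_e\ne0$,

$$|\psi(z_e)-\psi(\bar z)|\le\sqrt2\,\big(e^{\sigma(|\ln y_e|+2)}-1\big)\,|\psi(\bar z)| .$$

For $0<y\le2^{n+1}$ we have $y(e^{\sigma(|\ln y|+2)}-1)=O(\sigma n)(1+y)$. Since $M_1-M_0=\operatorname{avg}_ez_e(\psi(z_e)-\psi(\bar z))$, it follows that

$$|M_1(z)-M_0(z)|\le O(1/n)\,|M_0(z)|. \tag{11}$$

Extend $\varphi_t$ to complex $|t_{ji}|\le\sqrt n$ by setting $M_\theta=M_0+\theta(M_1-M_0)$. By (7), $\Phi_i$ preserves every sector $|\arg z|\le\gamma$ with $\gamma\le\pi/4$, and does not increase moduli there. By (11), $M_\theta=M_0\,(1+O(n^{-1/2}))$. All intermediate values therefore stay in the sector of half-angle $\pi/4$ throughout the $r$ levels. Hence $\varphi_t(f)$ is holomorphic on the polydisc, with

$$\operatorname{Re}\varphi_t(f)\ge0,\qquad|\varphi_t(f)|\le2Uf .$$

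In particular, $|1-e^{-\varphi_t(f)}|\le2Uf$. Cauchy's estimates bound each Taylor coefficient of total degree $h$ by $2n^{-h/2}Uf$. Terms of degree at most $k$ have equal expectations under the two priors. On $\{0,1\}^{J\times r}$, the remaining terms sum to $O(n^{-k/2})Uf$. This proves (10). ∎

**The oracle.** For each *mode* $y\in\{0,1\}^n$, independently draw a type from the prior and then a measure $\nu_y$. For each *seed* $x\in\{0,1\}^{n^6}$, independently draw a uniform mode $y_x$ and a word $\omega_x\sim\nu_{y_x}$. Put $\mathcal O(x)=(y_x,\omega_x)$.

**Lemma 4.** *For priors as in Lemma 3, every sampling circuit $X$ with at most $T$ oracle gates and $T$ output bits satisfies*

$$|(\mathbb E_0-\mathbb E_1)H(X^{\mathcal O})|=O\big(T^2n^{-k/2}+T^32^{-n}+2^{-T}\big).$$

*Proof.* For a subprobability vector $D$, put $K_u(D)=u^{-1}\sum_z(1-e^{-uD(z)})$. If $D$ is a probability vector, then

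$$H(D)=\int_0^\infty\Big(K_u(D)-\frac{1-e^{-u}}u\Big)\frac{du}u .$$

The bracket has absolute value at most $\min(u,2^T/u)$, so the range outside $[2^{-T},2^{2T}]$ contributes $O(2^{-T})$. It suffices to bound $|(\mathbb E_0-\mathbb E_1)K_u|$ by $O(Tn^{-k/2}+T^22^{-n})$, uniformly in $u$.

Discard all runs of $X$ that query two distinct seeds of the same mode, and let $D$ be the output measure of the remaining runs. A new seed has a uniform mode, so the expected discarded mass is at most $T^22^{-n}$. The value of $K_u$ changes by at most the discarded mass.

Now switch the prior one mode at a time. When switching mode $y$, condition on all $y_x$ and on all words outside this mode. A retained run queries at most one seed of mode $y$, so

$$D(z)=D_0(z)+\sum_{x:\,y_x=y}B_x(\omega_x,z)$$

for fixed nonnegative functions $D_0$ and $B_x$. For every $\omega$ we have $\sum_zB_x(\omega,z)\le q_x$, where $q_x$ is the probability that $x$ is the first queried seed of mode $y$. This probability does not depend on the words in that mode. Moreover,

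$$\mathbb Ee^{-uD(z)}=e^{-uD_0(z)}\,\mathbb E\prod_x(1-\nu_yf_{x,z}),\qquad f_{x,z}=1-e^{-uB_x(\cdot,z)}\le uB_x(\cdot,z).$$

Apply Lemma 3 and sum over $z$. The switch changes the conditional expectation of $K_u(D)$ by at most $O(n^{-k/2})\sum_xq_x$. The expectation of $\sum_xq_x$ is at most $T2^{-n}$. Summing over the $2^n$ modes proves the lemma. ∎

**The protocol.** The prover sends a mode $y$, and the verifier sends a uniform branch $j$. For $i=1,\dots,r$, the prover sends $a_i$ and the verifier sends a uniform $e_i$. Finally, the prover sends a seed $x$. The verifier accepts if

$$\mathcal O(x)=(y,j,a_1,e_1,\dots,a_r,e_r).$$

There are $2r+3$ messages. The generator $Q$ draws a uniform seed and outputs the corresponding transcript. Each of the next two statements holds with probability $1-2^{-\Omega(n)}$ over the oracle.

*Soundness.* By Markov's inequality, at most $2^{(r+2)n^4}$ atoms survive in all modes together. By a birthday bound, their labels are distinct. At a level with $t_{ji}=1$, at most one challenge can then lead to acceptance, whichever label the prover sends. If every type in the support of the prior has at most a fraction $s_0$ of all-zero rows, the soundness error is therefore at most $s_0+2^{-n}$.

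*Precision and recall.* Suppose that the prior gives the all-zero type a fixed probability $p_0>0$. For a mode of this type, let the prover select each atom with probability proportional to its weight among the atoms of the current budget. Let $\nu^\circ$ be the resulting law of the word.

The atoms of a level-$i$ budget $b$ have total weight $S_b$, with mean $b$ and variance at most $b/\lambda_i$. Telescoping over the levels gives

$$\|\nu^\circ-\nu'\|_1\le\sum_{\text{split budgets }b}|S_b-b|,\qquad \mathbb E\big[|S_b-b|\,\big|\,b\big]\le\min\big(2b,\sqrt{b/\lambda_i}\big).$$

Budgets passed on by small atoms have expected total weight $O(2^{-n})$. All other budgets satisfy $b\lambda_i\ge2^{2n}$. Hence $\mathbb E\|\nu^\circ-\nu\|_1=O(2^{-n})$.

The prover chooses a uniform mode of all-zero type, plays this strategy, and finishes with a uniform matching seed if one exists. The modes of all-zero type form a $p_0+o(1)$ fraction of all modes. There are $2^{n^6}$ seeds and only $2^{O(n^5)}$ oracle values, so the empirical law of $\mathcal O(x)$ is within $O(2^{-n})$ of its sampling law in expectation.

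By Markov's inequality, the real transcript is within total variation distance $2^{-n/2}$ of $Q$ conditioned on a mode of all-zero type. Taking $\mu$ proportional to the minimum of these two laws gives precision $p_0-o(1)$ at recall $1-2^{-n/2}$.

**The priors.** Choose integers $0=w_0<w_1<\dots<w_{k+1}\le Jr$. The divided-difference coefficients

$$c_i=\prod_{l\ne i}(w_l-w_i)^{-1}$$

alternate in sign and annihilate all polynomials of degree at most $k$. Normalize their positive and negative parts to obtain two laws on Hamming weights. Choosing a uniform type of the given weight yields a *yes-prior* and a *no-prior*, respectively.

The probability of any pattern on at most $k$ coordinates is a polynomial of degree at most $k$ in the weight. The two priors therefore satisfy the hypothesis of Lemma 3. The yes-prior has $p_0>0$, and the no-prior has weight at least $w_1$.

For rows (i) and (iii), we use nodes in the style of [23]: $0$, $1$ and $Bl^2$ for $1\le l\le k$, where $B\ge2$ is an integer. The coefficient at $Bl^2$, divided by $c_0$, has absolute value

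$$\frac1{Bl^2-1}\cdot\frac{2(k!)^2}{(k-l)!\,(k+l)!}\le\frac4{Bl^2}.$$

Thus $p_0\ge1-7/B$. The three rows are obtained as follows.

- For (i), take $J=1$ and $r=Bk^2$. Then $s_0=0$.
- For (ii), take $r=1$, $J>k$ and the nodes $0,J-k,\dots,J$. Then $s_0\le k/J$.
- For (iii), take $r=1$ and $J\ge Bk^2$. Then $s_0\le1-1/J$.

**Diagonalization.** By [12], a unary language in relativized SZK has a polynomial-time map from $1^n$ to oracle circuits $X,Y$ with the following property. For all large $n$, the difference $H(X)-H(Y)$ is at least $\ln2$ on yes-instances and at most $-\ln2$ on no-instances. Enumerate all polynomial-time maps, each infinitely often.

At the stage for a map with time bound $n^c$, take $k=4c+1$ and choose the priors as above. Let $B$, or $J/k$ for row (ii), tend to infinity along the stages. Then choose $n$ larger than all previous query lengths, and so large that the preceding estimates and the bounds involving $g(n)$ hold. The part of the oracle indexed by $n$ stores $J,r\le n$ and $\mathcal O$. Freeze all other parts that the circuits can query. At unused lengths the oracle is empty and the verifier rejects.

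By Lemma 4, the expected value of $H(X)-H(Y)$ differs by $o(1)$ between the two priors. The entropies are at most $n^c$, and the protocol guarantees fail with exponentially small probability. Hence there is an oracle that satisfies the guarantee for its prior and on which the map gives the wrong answer. Fix this oracle, and put $1^n$ in the language exactly when it came from the yes-prior.

The resulting language defeats every map, so it lies outside SZK relative to the resulting oracle. Its verifier and generator run in a fixed polynomial time and have the parameters of the chosen row. ∎
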